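# Initial Segments Determine the Fixed-Distribution Cumulative Error of O-Minimal Concept Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antos and Lugosi obtained lower bounds for a fixed distribution and a fixed target by embedding $k$ independent initial segments in a concept class. They denoted the largest possible $k$ by $\Delta$. We prove a converse for every class definable in an o-minimal structure. This covers all semialgebraic classes and all ReLU or sigmoid networks of fixed architecture.

For every distribution there is a randomized rule, depending on that distribution, whose expected number of mistakes in $n$ steps is at most $(\Delta/(2\log 2)+o(1))\log n$ for every target. For some distribution, every rule has a target on which this number is at least $(\Delta/2-o(1))\log n$. Neither constant can be improved. Knowledge of the distribution can be replaced by $n^a$ unlabelled points, $a>1$, at the price of a factor $a/(a-1)$.

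For a known distribution and $\Delta\ge1$, we also obtain error $O(\Delta/(\delta n))$, with an exponential tail, outside a set of sample sizes of upper logarithmic density at most $\delta$. Such an exceptional set is in general unavoidable. Finally, for certain ReLU architectures with $W$ weights, $n^2$ unlabelled points reduce the worst-case coefficient of $\log n$ from $\Omega(W^2/\log W)$ to $O(W)$.

**Keywords:** strong minimax bounds, learning curves, o-minimality, Assouad density, unlabelled data

## 1. Introduction

Let $X,X_1,X_2,\dots$ be independent points of $\mathbb R^p$ with distribution $\mu$. An unknown target $C$ from a class $\mathcal C$ supplies the labels $Y_i=I_{\{X_i\in C\}}$. A rule $g_n$ predicts the label of $X$ from $D_n=((X_1,Y_1),\dots,(X_n,Y_n))$, and it may toss coins to do so. We write $L(g_n)$ for its conditional probability of error given the data. The expected number of mistakes in the first $n$ predictions is

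$$M_n=\sum_{i=0}^{n-1}\mathbf EL(g_i).$$

Logarithms are natural unless a base is shown.

If $\mathcal C$ has VC dimension $V$, some sequence of rules has $M_n\le (V+o(1))\log n$ for all $\mu$ and $C$ (Haussler, Littlestone & Warmuth, 1994). The classical lower bounds in terms of $V$ use a different pair $(\mu,C)$ for each $n$. Antos & Lugosi (1998) asked what happens when the pair is fixed, and they introduced the following dimension.

Say that maps $f_1,\dots,f_k:(0,1)\to\mathbb R^p$ *embed $k$ initial segments* if for every $z\in(0,1)^k$ there is a $C\in\mathcal C$ such that, for all $i$,

$$f_i(t)\in C\ \text{ for } t<z_i,\qquad f_i(t)\notin C\ \text{ for } t>z_i. \tag{1}$$

Let $\Delta$ be the largest such $k$. The original definition also prescribes the label at $t=z_i$, which plays no part in the lower bounds, and we leave that label free. It also requires measurable maps, which Theorem 1 will provide.

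Antos and Lugosi showed that, for a suitable $\mu$, every sequence of rules has a target with $\limsup n\mathbf EL(g_n)\ge\Delta/2$, and a target with $\limsup M_n/\log n\ge\Delta/2$. They gave a corresponding bound for the tail of $L(g_n)$. They also noted that $\Delta\le D\le V$. Here $D$ is the Assouad density, the infimum of the $r$ for which $\mathcal C$ has $O(n^r)$ traces on $n$ points.

Their distribution is chosen before the rule, so their cumulative bound concerns the quantity

$$\kappa(\mathcal C)=\sup_\mu\ \inf_{\{g_n\}}\ \sup_{C\in\mathcal C}\ \limsup_{n\to\infty}\frac{M_n}{\log n}.$$

Their examples suggest that, for a fixed problem, the number of parameters takes the place of the VC dimension. They proved no upper bound in terms of $\Delta$.

Later work took another direction. Bousquet et al. (2021) classified the possible rates of individual learning curves. Bousquet et al. (2023) showed that the best bound of the form "$\mathbf EL(g_n)\ge c/n$ infinitely often" is given, up to universal factors, by a tree parameter called the VCL dimension. (Both papers admit targets that are only limits of concepts.) The hard marginal distribution in the second paper depends on the class alone, so unlabelled data do not help under that criterion. The criterion, however, records only the highest peaks of $n\mathbf EL(g_n)$.

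The closest upper bounds for $M_n$ come from counting traces. Haussler, Kearns & Schapire (1994) bound the mistakes of the Bayes rule by half the number of bits in the labels, which gives the coefficient $D/(2\log2)$ on average over a prior. For regular smooth models with $k$ parameters, Amari (1993) found an information gain of about $k/n$ per example.

None of $V$, $D$ and the VCL dimension determines $\kappa$. The hyperplanes of $\mathbb R^p$ have $V=D=p$, yet predicting 1 exactly on the affine hull of the positive examples causes at most $p$ mistakes in all. Section 5 gives classes with $\kappa<1$ and arbitrarily large VCL dimension.

The purpose of this paper is to show that $\Delta$ is the right dimension for all classes definable in an o-minimal structure. For these classes,

$$\frac{\Delta}{2}\ \le\ \kappa(\mathcal C)\ \le\ \frac{\Delta}{2\log 2}, \tag{2}$$

and both constants are optimal for each value of $\Delta$. No smoothness or identifiability is assumed, $\mu$ is arbitrary, and no target is excluded. Thus no fixed-distribution construction can improve the coefficient obtained from initial segments by a factor larger than $1/\log 2<1.45$.

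Section 2 proves the main new ingredient: on any countable set, a definable class is covered by countably many classes with at most $\Delta$ parameters. Section 3 combines this with standard mixture arguments to prove (2). It also gives one rule for all pairs $(\mu,C)$, using polynomially many unlabelled points. Section 4 bounds the error and its tail at most sample sizes, for known $\mu$. Section 5 shows that the upper constant in (2) is sharp, and that neither the exceptional sample sizes nor the information about $\mu$ can be dispensed with. A geometric lemma is proved in the Appendix.

## 2. A decomposition of definable classes

Fix an o-minimal expansion of the real field. Examples are the semialgebraic sets and the sets definable with the exponential function (Wilkie, 1996). A class $\mathcal C=\{C_\theta:\theta\in\Theta\}$ is *definable* if $\Theta$ and $\{(\theta,x):\theta\in\Theta,\ x\in C_\theta\}$ are definable subsets of Euclidean spaces. Throughout Sections 2–4, $\mathcal C$ is nonempty and definable, and $m=\dim\Theta$.

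We use the following facts. The first three are in van den Dries (1998, Chapters 3, 4, 6 and 7).

**(F1)** Finitely many definable sets and functions admit a finite cylindrical cell decomposition, compatible with the sets, such that the functions are $C^1$ on each cell. Definable sets and functions are Borel. A definable subset of $\mathbb R^e$ has dimension $e$ if and only if it has interior points, and if and only if it has positive Lebesgue measure.

**(F2)** Dimension is preserved by definable bijections, and $\dim(\overline B\setminus B)<\dim B$ for nonempty $B$. In a definable family, the dimension of a member is a definable function of its index. If all fibres of a definable surjection $B\to R$ have dimension at least $q$, then $\dim B\ge\dim R+q$.

**(F3)** One can definably choose a point from each nonempty member of a definable family. Every definable equivalence relation has a definable set of representatives.

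**(F4)** A definable class whose parameter set has dimension at most $k$ has $O(n^k)$ traces on $n$ points. This is Theorem 1.1 of Aschenbrenner et al. (2016), applied to each cell of the parameter set. They credit the o-minimal case to Karpinski and Macintyre, Wilkie, and Johnson and Laskowski.

In particular $\Delta\le D\le m$.

**Theorem 1.** *There are classes $\mathcal G_u$, indexed by tuples $u\in(\mathbb R^p)^j$ with $0\le j\le m$, and definable uniformly in $u$, with the following properties.*

*(i) Each $\mathcal G_u$ has a definable parameter set of dimension at most $\Delta$.*

*(ii) For every nonempty $S\subset\mathbb R^p$ and every $C\in\mathcal C$, there are a tuple $u$ of points of $S$ and a set $G\in\mathcal G_u$ with $G\cap S=C\cap S$.*

*Moreover, $\Delta$ initial segments can be embedded by definable maps.*

The theorem will be applied to infinite sets $S$. Let $\Delta_0\le\Delta$ be the largest number of initial segments that can be embedded by definable maps. We need one local statement, proved in the Appendix.

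**Lemma 1.** *Let $\{C_\theta:\theta\in O\}$ be a definable family of members of $\mathcal C$, where $O\subset\mathbb R^e$ is open and nonempty. There are an integer $s\le\min(e,\Delta_0)$ and a definable homeomorphism from an open subset of $O$ onto a nonempty open box with the following property. In the coordinates of this box, for every $x$, the function $\theta\mapsto I_{\{x\in C_\theta\}}$ agrees almost everywhere with a function of $\theta_1,\dots,\theta_s$.*

**Proof of Theorem 1:** We first prove (i) and (ii) with $\Delta_0$ in place of $\Delta$.

*Step 1.* Let $B\subset\Theta$ be definable and nonempty, with $\dim B=e$. For $\theta\in B$ define the regularized concept

$$C^B_\theta=\big\{x:\ \text{every ball around }\theta\text{ meets }\{\theta'\in B:x\in C_{\theta'}\}\text{ in a set of dimension }e\big\}.$$

For each $x$, put

$$E(B,x)=\{\theta\in B:\ x\in C_\theta\,\triangle\, C^B_\theta\}.$$

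We claim that $\dim E(B,x)<e$.

Given a cell decomposition of $B$, call a point *ordinary* if it lies in an $e$-dimensional cell and in the closure of no other cell. By (F2), the other points form a set of dimension less than $e$. The ordinary points of each cell form a set that is open in $B$. Choose the decomposition so that the label of $x$ is constant on each cell. Then no ordinary point belongs to $E(B,x)$, and the claim follows.

*Step 2.* Let $[\theta]=\{\theta'\in B:C^B_{\theta'}=C^B_\theta\}$, and put

$$B^*=\{\theta\in B:\ \dim[\theta]<e-\Delta_0\}.$$

We claim that $\dim B^*<e$.

Suppose not, and take a cell decomposition compatible with $B^*$. The ordinary points of an $e$-dimensional cell in $B^*$ form an open subset of $B$, definably homeomorphic to an open subset of $\mathbb R^e$. Apply Lemma 1 there.

In the resulting box, $x\in C^B_\theta$ means that $x$ has label 1 on a set of positive measure in every neighbourhood of $\theta$. By the lemma, this condition depends only on $\theta_1,\dots,\theta_s$. Hence $\dim[\theta]\ge e-s\ge e-\Delta_0$ throughout the box, contrary to the definition of $B^*$.

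Now set $\mathcal G(B)=\{C^B_\theta:\theta\in B\setminus B^*\}$. The set $B\setminus B^*$ is a union of classes $[\theta]$, each of dimension at least $e-\Delta_0$. By (F2) and (F3), their representatives form a parameter set for $\mathcal G(B)$ of dimension at most $\Delta_0$.

*Step 3.* For the empty tuple put $B_\emptyset=\Theta$, and define recursively

$$B_{(u,x)}=B_u^*\cup E(B_u,x),\qquad \mathcal G_u=\mathcal G(B_u).$$

If $B_u$ is empty, both are taken to be empty. By (F2), these constructions are definable uniformly in $u$. The dimension drops at each step, so $B_u$ is empty when $u$ has more than $m$ entries.

Given $S$ and $\theta$, take a longest tuple $u$ of points of $S$ with $\theta\in B_u$. Then $\theta\notin B_{(u,x)}$ for all $x\in S$. Consequently $\theta\notin B_u^*$, so $C_\theta^{B_u}\in\mathcal G_u$. Also $\theta\notin E(B_u,x)$ for all $x\in S$, so this set agrees with $C_\theta$ on $S$.

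*Step 4.* It remains to prove $\Delta\le\Delta_0$. Let $f_1,\dots,f_k$ satisfy (1), and take $S=\{f_i(t):i\le k,\ t\in\mathbb Q\cap(0,1)\}$. For each $z$ with irrational coordinates, (1) prescribes a trace on $S$. By Step 3, this trace is realized in one of countably many classes $\mathcal G_u$.

One of these classes therefore serves a set of $z$ of outer Lebesgue measure $c>0$. That set meets at least $cN^k$ cubes of the grid of side $1/N$. So the class has at least $cN^k$ traces on the fewer than $kN$ points $f_i(l/N)$, $0<l<N$. By (F4), $k\le\Delta_0$. □

*Remark.* Guingona & Hill (2015) define a dimension through independent orders and show that it equals the usual dimension in o-minimal structures. Their orders may be given by arbitrary formulas. Here only the membership relation of $\mathcal C$ is available, and $\Delta$ can be much smaller than $\dim\Theta$. For hyperplanes it is zero.

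For the usual geometric classes, Theorem 1 computes $\Delta$ without any need to construct an embedding. Call two parameters equivalent if their concepts differ by a Lebesgue null set. This relation is definable. Let $r$ be the dimension of a definable set $R$ of representatives.

**Corollary 1.** *We have $\Delta\ge r$. If distinct concepts always differ on a set of positive Lebesgue measure, then $\Delta=D=r$.*

**Proof:** Take $S=\mathbb Q^p$. Definable sets that agree on $S$ differ by a null set. Hence $R$ is covered by the countably many definable sets

$$R_u=\{\theta\in R:\ C_\theta\text{ equals a member of }\mathcal G_u\text{ almost everywhere}\},$$

where $u$ ranges over tuples from $S$. By (F3), $R_u$ injects definably into the parameter set of $\mathcal G_u$, so $\dim R_u\le\Delta$. An $r$-dimensional cell is not a countable union of definable sets of smaller dimension. Thus $r\le\Delta$. Under the additional assumption $R$ parametrizes all of $\mathcal C$, and (F4) gives $\Delta\le D\le r$. □

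We next turn the decomposition into weights. Let $\mathcal G$ be the union of $\mathcal C$ and all the $\mathcal G_u$. It is again a definable class.

**Lemma 2.** *For each $N$ there is a finitely supported probability distribution $\pi_N$ on $\mathcal G$, depending measurably on points $u_1,\dots,u_N$, with the following property. Fix an infinite sequence $(u_i)$ and $C\in\mathcal C$. Let $H_N$ be a set of largest weight among those agreeing with $C$ on $u_1,\dots,u_N$. Then, for all $N$,*

$$\pi_N(H_N)\ge c_0N^{-m}\qquad\text{and}\qquad \pi_N(H_N)\ge cN^{-\Delta}. \tag{3}$$

*Here $c_0>0$ depends only on $\mathcal C$, while $c>0$ may also depend on $C$ and the sequence.*

**Proof:** Draw $j$ uniformly from $\{0,\dots,m+1\}$. If $j\le m$, draw indices $i_1,\dots,i_j$ independently, giving $i$ probability $1/(i(i+1))$, and select the class $\mathcal G_{(u_{i_1},\dots,u_{i_j})}$. Select $\mathcal C$ instead if $j=m+1$, if an index exceeds $N$, or if the selected class is empty.

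Next draw one of the traces of the selected class on $u_1,\dots,u_N$ uniformly, and represent it by a member of the class, using (F3). Let $\pi_N$ be the law of this member. Definability makes the construction measurable.

The choice $j=m+1$ and (F4) give the first inequality. For the second, apply Theorem 1(ii) to $S=\{u_1,u_2,\dots\}$. For all large $N$, the resulting class is selected with probability bounded away from zero. It has $O(N^\Delta)$ traces, one of which is the trace of $C$. The finitely many remaining $N$ are absorbed in $c$. □

Let $U_1,U_2,\dots$ be independent with law $\mu$. Let $\epsilon_N$ be the supremum of $\mu(H\triangle H')$ over $H,H'\in\mathcal G$ that agree on $U_1,\dots,U_N$. The Vapnik–Chervonenkis inequality for consistent sets (Blumer et al., 1989), applied to symmetric differences, gives $\mathbf P\{\epsilon_N>\epsilon\}\le KN^K2^{-N\epsilon/2}$ for some $K=K(\mathcal G)$. Therefore

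$$\epsilon_N=O(N^{-1}\log N)\quad\text{in expectation and almost surely.} \tag{4}$$

When $\mu$ is known, fix one sequence satisfying (4) and put

$$\pi=\sum_{l\ge1}\frac{\pi_{2^l}}{l(l+1)}.$$

Write $\rho(H)=\mu(H\triangle C)$. For every target $C$ and every $l$, there is then an $H$ with

$$\rho(H)=O(l2^{-l}),\qquad \log\frac1{\pi(H)}\le \Delta\, l\log2+2\log(l+1)+O(1). \tag{5}$$

If $\Delta$ is replaced by $m$, the bounds in (5) hold uniformly in $C$.

## 3. Cumulative error bounds

**Theorem 2.** *Let $\mathcal C$ be definable.*

*(i) For every $\mu$ there is a sequence of randomized rules, depending on $\mu$, such that for every $C\in\mathcal C$,*

$$M_n\le\frac{\Delta}{2\log2}\log n+O(\log\log n).$$

*The implied constant may depend on $\mu$ and $C$.*

*(ii) There is a $\mu$ such that every sequence of randomized rules has a target $C\in\mathcal C$ with*

$$\liminf_{n\to\infty}\frac{M_n}{\log n}\ge\frac\Delta2 .$$

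*Remark.* With $\limsup$ in place of $\liminf$, part (ii) follows from Theorem 2 of Antos & Lugosi (1998). They point out that an earlier claim for all $n$ was not established by its proof. Part (ii) recovers the leading term of that claim for all large $n$.

**Proof of (i):** We use a device from prediction with expert advice (Cesa-Bianchi et al., 1997). Suppose that we assign positive probabilities $p(0),p(1)$ to the next label. Predict $1-y$ with probability

$$\frac{\log(1/p(y))}{\log(1/(p(0)p(1)))},\qquad y=0,1.$$

The denominator is at least $\log4$. If $P_i$ is the probability assigned to the true label $Y_i$, it follows that

$$\mathbf P\{\text{mistake at step }i\}\le\frac{\mathbf E\log(1/P_i)}{2\log2}. \tag{6}$$

At step $i$, let a set $H$ give probability $1-(i+1)^{-2}$ to its own label of $X_i$ and probability $(i+1)^{-2}$ to the other label. Let $\ell_i(H)$ be the probability it gives to $Y_i$. Since $\prod_{i\ge1}(1-(i+1)^{-2})=1/2$,

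$$\mathbf E\sum_{i\le n}\log\frac1{\ell_i(H)}\le\log2+2n\rho(H)\log(n+1). \tag{7}$$

Use the Bayesian mixture of these forecasts with prior $\pi$. Then

$$\prod_{i\le n}P_i=\sum_H\pi(H)\prod_{i\le n}\ell_i(H).$$

Keep only the term given by (5), with $2^l$ of order $n\log^2n$. By (7),

$$\mathbf E\sum_{i\le n}\log\frac1{P_i}\le\Delta\log n+O(\log\log n). \tag{8}$$

Now apply (6). □

**Proof of (ii):** We may assume $k=\Delta\ge1$. Take definable maps satisfying (1). Let $\mu$ be the law of $f_I(T)$, where $I$ and $T$ are independent and uniform on $\{1,\dots,k\}$ and $(0,1)$. Let the vector $Z$ of thresholds be uniform on $(0,1)^k$.

Fix a segment $i$. Given the data, $Z_i$ is uniform on the interval of values consistent with them. Call a step *informative* if its point lies on segment $i$ and inside this interval. Let $\lambda_j$ be the length of the interval after $j$ informative steps.

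The relative position $\xi$ of the next informative point is uniform and independent of the past. Hence the ratios $\lambda_{j+1}/\lambda_j$ are independent with density $2x$ on $(0,1)$, and $\lambda_j=e^{-j/2+o(j)}$ almost surely.

The waiting time for the next informative step has conditional mean $k/\lambda_j$. By Markov's inequality and the Borel–Cantelli lemma, it is at most $j^2k/\lambda_j$ for all large $j$. So at least $(2-o(1))\log n$ informative steps occur by time $n$, almost surely.

Given the history through the $j$th informative step, the next informative step is a mistake with probability at least $\mathbf E\min(\xi,1-\xi)=1/4$. The strong law for bounded martingale differences now gives at least $(1/2-o(1))\log n$ mistakes on segment $i$, almost surely.

Add over the $k$ segments. Fubini's theorem and Fatou's lemma give the assertion for almost every value of $Z$. □

*Remark.* The lower constant in (2) is attained by the class of unions of $k$ initial segments. Let $\mu$ be arbitrary. On each segment replace $x$ by $F(x-)+\xi\mu(\{x\})$, where $F$ is the cumulative mass and $\xi$ is an independent uniform variable. The transformed points have unit density on an interval, and the target is still a threshold.

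Predict with the midpoint of the consistent thresholds. The error on this segment is $|A-B|/2$, where $A$ and $B$ are the distances from the true threshold to the two ends of that set. The pair $(nA,nB)$ converges, with its moments, to two independent standard exponentials. If the threshold is an endpoint, one of them is replaced by zero. In both cases the expected error is $(1+o(1))/(2n)$. Hence $\kappa=k/2$.

*Remark.* Predicting the more probable label in the proof of (i) gives deterministic rules with twice the bound.

The next corollary replaces $D$ by $\Delta$ in the bound of Haussler, Kearns & Schapire (1994), and identifies $\Delta$ exactly as a rate of information gain. The Bayes rule takes a majority vote under the prior restricted to the consistent parameters, so it does not use $\mu$.

**Corollary 2.** *Let $\mu$ be arbitrary, and draw the target parameter from any prior, independently of the $X_i$. The prior average of $M_n$ for the Bayes rule is at most $(\Delta/(2\log2)+o(1))\log n$. The conditional entropy of the labels satisfies*

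$$\limsup_{n\to\infty}\frac{\operatorname{Ent}(Y_1,\dots,Y_n\mid X_1,\dots,X_n)}{\log n}\le\Delta ,$$

*with equality for some $\mu$ and some prior.*

**Proof:** The left side of (8) is $O(\log n)$ uniformly in $C$, by the uniform version of (5). By Fatou's lemma, its prior average is at most $(\Delta+o(1))\log n$. This average is a cross-entropy, so it bounds the entropy. The first assertion follows from (6) and the optimality of the Bayes rule.

For equality, use the distribution and prior of part (ii), choosing a parameter for each $z$ by (F3). The probability of the observed labels is the product of the lengths of $k$ intervals, each of expected length at most $2k/(n+1)$. By Jensen's inequality the entropy is at least $k\log((n+1)/(2k))$. □

We now give a single rule for all distribution-target pairs. Besides the labelled data, it receives an independent unlabelled sample $U_1,U_2,\dots$ from $\mu$.

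**Theorem 3.** *Let $\mathcal C$ be definable and let $a>1$. There is a sequence of randomized rules, using at most $i^a$ unlabelled points at step $i$, such that for every $\mu$ and every $C\in\mathcal C$,*

$$\limsup_{n\to\infty}\frac{M_n}{\log n}\le\frac a{a-1}\cdot\frac{\Delta}{2\log2}.$$

Theorem 2(ii) applies to such rules too, since a sample from a fixed $\mu$ can be simulated by coin tosses. We do not claim that the factor $a/(a-1)$ is optimal.

**Proof:** We refresh the prior from time to time, as in Herbster & Warmuth (1998). Put $N_t=\lfloor2^{at}\rfloor$ and $\alpha_t=(t+1)^{-2}$ for $t\ge0$. Just before step $2^t$, replace the current weights $Q$ by

$$(1-\alpha_t)Q+\alpha_t\pi_{N_t},$$

where $\pi_{N_t}$ is built from $U_1,\dots,U_{N_t}$. Predict and update as in Theorem 2(i).

The weight of a set never exceeds 1, and $\prod_{t\ge1}(1-\alpha_t)=1/2$. Hence, for $t<t'$ and every $H$,

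$$\prod_{2^t\le i<2^{t'}}P_i\ \ge\ \frac{\alpha_t}{2}\,\pi_{N_t}(H)\prod_{2^t\le i<2^{t'}}\ell_i(H). \tag{9}$$

Take $H=H_{N_t}$ from Lemma 2. It is independent of the labelled sample, and (4) gives $\mathbf E\rho(H)=O(t2^{-at})$. The first inequality of (3) allows Fatou's lemma to be applied to the second, giving

$$\mathbf E\log(1/\pi_{N_t}(H))\le(a\Delta\log2+o(1))\,t .$$

Fix $1<b<a$. If $t'\le bt$, the expectation of the last term of (7), with $n=2^{t'}-1$, tends to zero as $t\to\infty$. By (6) and (9), the expected number of mistakes at the steps $2^t\le i<2^{t'}$ is therefore at most $(a\Delta/2+o(1))t$, uniformly in $t<t'\le bt$.

Given $n$, put $t_0=\lceil\log_2(n+1)\rceil$ and $t_{j+1}=\lceil t_j/b\rceil$. Stop when $t_j\le T$, where $T$ is a large constant. There are $O(\log t_0)$ terms, and

$$\sum_{j\ge1}t_j\le \frac{t_0}{b-1}+O(\log t_0).$$

The blocks $[2^{t_{j+1}},2^{t_j})$ cover all steps up to $n$, except at most $2^T$ of them. Add the bounds for these blocks and divide by $\log n$. The result follows on letting $n\to\infty$, then $T\to\infty$, and finally $b\uparrow a$. □

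## 4. Bounds for the expected error and the tail probabilities

The *upper logarithmic density* of a set $A$ of positive integers is

$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\in A,\,n\le N}\frac1n .$$

It measures the share that $A$ occupies when a learning curve is drawn on a logarithmic axis.

**Theorem 4.** *Let $\mathcal C$ be definable. For every $\mu$ there is a sequence of deterministic rules, depending on $\mu$, with the following property. For every $C\in\mathcal C$ there are numbers $s_n\ge0$ such that*

$$\mathbf Ee^{nL(g_n)/8}\le e^{s_n}\ \text{ for all }n,\qquad \limsup_{N\to\infty}\frac1{\log N}\sum_{n=1}^N\frac{s_n}n\le\Delta\log4 .$$

*In particular, let $\Delta\ge1$ and $0<\delta<1$. For all $n$ outside a set of upper logarithmic density at most $\delta$, which may depend on $\mu$ and $C$,*

$$\mathbf EL(g_n)\le\frac{16\Delta}{\delta n},\qquad \mathbf P\Big\{L(g_n)\ge\frac\gamma n\Big\}\le e^{2\Delta/\delta-\gamma/8}\ \text{ for all }\gamma>0 .$$

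**Proof:** The argument is a form of localization (Catoni, 2007). Let $\nu(H)$ be the number of errors of $H$ on $D_n$. Let $g_n$ be the majority vote with weights proportional to $\pi(H)e^{-\nu(H)}$. Define

$$\psi(t)=-\log\sum_H\pi(H)e^{-t\rho(H)}$$

and

$$Z=\sum_H\pi(H)e^{-\nu(H)},\qquad Z'=\sum_H\pi(H)e^{n\rho(H)/2-\nu(H)} .$$

The error of a majority vote is at most twice the weighted mean of $\rho$. Jensen's inequality therefore gives $e^{nL(g_n)/4}\le Z'/Z$.

Since $\nu(H)$ is binomial,

$$\mathbf Ee^{-\nu(H)}\le e^{-(1-1/e)n\rho(H)},\qquad \mathbf Ee^{\nu(H)}\le e^{2n\rho(H)}.$$

As $1/2-1/e>1/8$, the first bound yields $\mathbf EZ'\le e^{-\psi(n/8)}$. By the Cauchy–Schwarz inequality,

$$e^{-2\psi(2n)}\le Z\sum_H\pi(H)e^{\nu(H)-4n\rho(H)},$$

so the second bound yields $\mathbf E(1/Z)\le e^{\psi(2n)}$. Another application of Cauchy–Schwarz gives

$$\mathbf Ee^{nL(g_n)/8}\le\sqrt{\mathbf EZ'\;\mathbf E(1/Z)}\le e^{s_n},\qquad s_n=\frac{\psi(2n)-\psi(n/8)}2 .$$

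The function $\psi$ is nonnegative and nondecreasing. Taking $2^l$ of order $t\log t$ in (5) shows that $\psi(t)\le(\Delta+o(1))\log t$. Compare the sums of $\psi(2n)/n$ and $\psi(n/8)/n$ with integrals, from above and below respectively. The corrections are $O(\sum_n\psi(2n)/n^2)=O(1)$. Thus

$$\sum_{n=1}^N\frac{s_n}n\le\frac12\int_{N/8}^{2N+2}\frac{\psi(t)}t\,dt+O(1)\le(\Delta\log4+o(1))\log N .$$

For $\Delta\ge1$, the set $\{n:s_n>2\Delta/\delta\}$ consequently has upper logarithmic density at most $\delta$. Outside it, apply the inequalities of Jensen and Markov. □

*Remark.* For $\delta<1/7$, the order $\Delta/n$ is optimal for every definable class with $\Delta\ge1$. Indeed, take $\mu$ and $Z$ as in Theorem 2(ii). Inequalities (9) and (11) of Antos & Lugosi (1998) give lower bounds $R_n(z)\le\mathbf EL(g_n)$ with $nR_n(z)\le2\Delta$ and $n\mathbf ER_n(Z)\ge\Delta/2-o(1)$. Fatou's lemma, applied to logarithmic averages, produces a target with $\mathbf EL(g_n)\ge\Delta/(4n)$ on a set of upper logarithmic density at least $1/7$.

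## 5. Lower bounds for a class of neural networks

Let $T(u)=2u_+-4(u-\tfrac12)_++2(u-1)_+$. This is the tent map, extended by zero outside $[0,1]$. Write $T^l$ for its $l$th iterate. For $k\ge1$ and $d\ge2$, let $\mathcal N_{k,d}$ consist of the sets

$$C_\theta=\Big\{(x,y,v)\in\mathbb R^k\times\mathbb R\times\mathbb R:\ \sum_{l=1}^d\Big(T^l(\langle\theta,x\rangle-y)-\tfrac12-|v-l|\Big)_+>0\Big\},\qquad\theta\in\mathbb R^k .$$

This class is semialgebraic. It is computed by one ReLU architecture with $k+O(d)$ weights and $O(d)$ layers.

It has $k$ parameters, so $\Delta\le k$. If $e_i$ is the $i$th unit vector, the maps $f_i(t)=(e_i,\,t/2-1/4,\,1)$ satisfy (1) with $\theta=z/2$. Hence $\Delta=k$.

The construction reads many bits from one weight, as in Bartlett, Maiorov & Meir (1998), by means of the tent map, as in Telgarsky (2016). The use of a random branch of a tree below follows Bousquet et al. (2021, 2023).

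**Theorem 5.** *There is a distribution $\mu_0$ such that the following hold for $\mathcal N_{k,d}$ and every sequence of randomized rules based on the labelled data.*

*(i) Under $\mu_0$, some target has $\limsup M_n/\log n\ge c_dk$, where $c_d\to1/(2\log2)$ as $d\to\infty$.*

*(ii) Under $\mu_0$, some target has $\mathbf EL(g_n)\ge kd/(28n)$ on a set of $n$ of upper logarithmic density at least $1/(9d)$.*

*(iii) Some distribution-target pair has $\limsup M_n/\log n\ge kd/(7\log d)$.*

Part (i) shows that the upper constant in (2) is optimal. Part (ii) shows that the order $\Delta/\delta$ in Theorem 4 cannot be improved in general. Part (iii) shows that, without information about $\mu$, no function of $\Delta$ bounds the cumulative coefficient.

**Proof:** *Step 1.* We find a tree inside the class. Let $A=\{0,1\}^d$. On each of the $2^d$ open dyadic intervals of length $2^{-d-1}$ in $(0,1/2)$, the vector $(I_{\{T^i(u)>1/2\}})_{i\le d}$ is constant. Each $b\in A$ occurs on exactly one such interval, which we call $J_b$.

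Assign the interval $(0,1)$ to the empty word. If a word $w$ over $A$ has interval $(\alpha,\alpha+\lambda)$, assign $\alpha+\lambda J_b$ to $wb$, and define

$$x(h,w,i)=(e_h/\lambda,\ \alpha/\lambda,\ i),\qquad h\le k,\ i\le d .$$

Let $\omega=(\omega^1,\dots,\omega^k)$ consist of infinite words with independent uniform letters. Almost surely, the intervals of the prefixes of $\omega^h$ have a single common point $\theta_h$. The concept $C_\theta$ contains $x(h,w,i)$ exactly when $w$ is a prefix of $\omega^h$ and the next letter has $i$th bit 1. In particular, the VCL dimension is at least $d$.

*Step 2.* We treat two choices of distribution together.

- The distribution $\mu_0$ gives every $x(h,w,i)$ with $|w|=j$ the mass $p_j=(1-d^{-2})\Lambda^{-j}/(kd)$, where $\Lambda=d^22^d$.
- The distribution $\mu_\omega$ charges only the points for which $w$ is a prefix of $\omega^h$. It uses the same formula for $p_j$, with $\Lambda=d^2$.

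Let $w$ be the prefix of $\omega^h$ of length $j$. Call $x(h,w',i')$ a *descendant* of $x(h,w,i)$ if $w'$ strictly extends $w$. Under either distribution the descendants have total mass $\eta p_j$, where $\eta=d/(d^2-1)\le2/3$. Put $q_j=(1+\eta)p_j$.

Consider the event that the test point is some $x(h,w,i)$ with $w$ a prefix of $\omega^h$, and that the sample contains neither this point nor any of its descendants. For every $\omega$, its probability is

$$a_n=kd\sum_{j\ge0}p_j(1-q_j)^n .$$

Let $R_n(\omega)$ be the probability that this event occurs and $g_n$ errs.

Fix $h,w,i$, and flip the $i$th bit of the letter of $\omega^h$ following $w$. This preserves the law of $\omega$ and reverses the label of $x(h,w,i)$ without changing its mass. It changes no mass or label outside that point and its descendants. On the event in question, the rule therefore sees the same distribution of inputs, with opposite correct answers. Hence

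$$0\le R_n(\omega)\le a_n,\qquad \mathbf ER_n(\omega)=a_n/2. \tag{10}$$

*Step 3.* Since $q_j$ decreases geometrically with ratio $1/\Lambda$,

$$\sum_{n<N}a_n=\frac{kd}{1+\eta}\sum_{j\ge0}\big(1-(1-q_j)^N\big)=\frac{kd}{1+\eta}\cdot\frac{\log N}{\log\Lambda}+O(1).$$

By (10), Fatou's lemma applies as in Lemma 1 of Antos & Lugosi (1998). It gives a set of $\omega$ of positive probability on which

$$\limsup_{N\to\infty}\frac{M_N}{\log N}\ge\frac{kd}{2(1+\eta)\log\Lambda}.$$

With $\Lambda=d^22^d$ this proves (i). With $\Lambda=d^2$ it proves (iii), because $4(1+\eta)<7$.

*Step 4.* Use $\mu_0$, and let $B=\bigcup_j\{n:1\le nq_j\le2\}$. This set has logarithmic density $\log2/\log\Lambda\ge1/(3d)$. For large $n\in B$,

$$na_n\ge\frac{kd}{1+\eta}\,(2e^{-2}-o(1))\ge\frac{kd}7 .$$

Average $R_n(\omega)/a_n$ over $B\cap[1,N]$ with weights proportional to $1/n$. By (10) and Fatou's lemma, these averages have upper limit at least $1/2$ for a set of $\omega$ of positive probability.

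The ratios lie in $[0,1]$. For such an $\omega$, those that are at least $1/4$ therefore carry, in the upper limit, at least a third of the weight. This proves (ii). □

**Corollary 3.** *There are a constant $c>0$ and ReLU architectures with arbitrarily large numbers $W$ of weights such that the following hold for the class of all classifiers of the architecture.*

*(i) Every sequence of rules using only labelled data has a distribution-target pair with $\limsup M_n/\log n\ge cW^2/\log W$.*

*(ii) One sequence of randomized rules, using $i^2$ unlabelled points at step $i$, has $\limsup M_n/\log n\le W/\log2$ for every pair.*

**Proof:** Take the architecture of $\mathcal N_{d,d}$, for which $W$ is of order $d$, counting biases as weights. The full class contains $\mathcal N_{d,d}$ and has $\Delta\le W$. Apply Theorem 5(iii), and Theorem 3 with $a=2$. □

*Remark.* In (2), definability cannot be replaced by finite VC dimension. Intersect every concept of $\mathcal N_{k,d}$ with the countable set of points $x(h,w,i)$. Maps satisfying (1) are injective, so the resulting VC class has $\Delta=0$. Theorem 5(i) still holds for it.

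## Appendix: Proof of Lemma 1

Call a definable $C^1$ function $F$ on an open set $O'\subset O$ a *threshold coordinate* if there are an open interval $J\supset F(O')$ and a definable map $f:J\to\mathbb R^p$ such that, for all $\theta\in O'$ and $t\in J$,

$$f(t)\in C_\theta\ \text{ if } t<F(\theta),\qquad f(t)\notin C_\theta\ \text{ if } t>F(\theta).$$

Let $s\ge0$ be the largest number of threshold coordinates with linearly independent gradients on a common nonempty open set. Together they define an open map to $\mathbb R^s$, whose image contains a box. Rescaling the sides of that box gives definable maps satisfying (1). Thus $s\le\Delta_0$.

By the inverse function theorem, we may shrink the open set and change coordinates by a definable $C^1$ diffeomorphism. We may then assume that the set is a box $O'$ and that the threshold coordinates are $\theta_1,\dots,\theta_s$.

Fix $j>s$, and write $\theta=(\theta',\theta_j)$. Call $\tau\in O'$ a *$j$-crossing* if there are

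- a point $x$ and a label $b\in\{0,1\}$,
- an open box $Q'\times I\subset O'$ centred at $\tau$, and
- a continuous function $\varphi:Q'\to I$ with $\varphi(\tau')=\tau_j$,

such that, on this box, $x$ has label $b$ when $\theta_j>\varphi(\theta')$ and label $1-b$ when $\theta_j<\varphi(\theta')$. The point $x$ and the box determine $\varphi$. Hence the set of $j$-crossings is definable.

*Step 1. The set of $j$-crossings has empty interior.*

Suppose it contains a segment $(\tau',t)$, with $t$ ranging over an open interval $J$. Choose witnesses $x(t)$, $b(t)$ and boxes $Q(t)=Q'(t)\times I(t)$ definably. After shrinking $J$, the label $b(t)$ is constant, the boxes vary continuously, and all $Q'(t)$ contain a fixed open box $Q'_0$ around $\tau'$. We obtain a definable function $\varphi(\theta',t)$ on $Q'_0\times J$, continuous in $\theta'$, with $\varphi(\tau',t)=t$.

Decompose $Q'_0\times J$ into $N$ cells on which $\varphi$ is $C^1$, with $t$ as the last coordinate. Suppose that $\partial\varphi/\partial t$ vanishes on every open cell. Then, for a dense set of $\theta'$, the function $\varphi(\theta',\cdot)$ takes at most $N$ values. But for distinct $t_0,\dots,t_N\in J$, the numbers $\varphi(\theta',t_l)$ are distinct whenever $\theta'$ is close enough to $\tau'$. This is a contradiction.

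So there is a point $(\theta'_*,t_*)$ near which $\varphi$ is $C^1$ and $\partial\varphi/\partial t\ne0$. Put $\theta_*=(\theta'_*,\varphi(\theta'_*,t_*))$. This point lies in the open box $Q(t_*)$, so $\theta\in Q(t)$ for all $(\theta,t)$ near $(\theta_*,t_*)$.

By the implicit function theorem, the equation $\theta_j=\varphi(\theta',t)$ is locally equivalent to $t=F(\theta)$, where $F$ is definable and $C^1$, and $\partial F/\partial\theta_j\neq0$. Since $\varphi$ is locally strictly monotone in $t$, the point $x(t)$ has one fixed label for $t<F(\theta)$ and the other for $t>F(\theta)$.

Thus $F$ or $-F$ is a threshold coordinate near $\theta_*$. Its gradient is independent of those of $\theta_1,\dots,\theta_s$, which contradicts the maximality of $s$.

*Step 2. Away from the crossings, the labels depend almost everywhere only on $\theta_1,\dots,\theta_s$.*

By Step 1, (F1) and (F2), some open box $O''\subset O'$ contains no $j$-crossing for any $j>s$. Fix $x$ and $j>s$. Decompose $O''$ into cells on which the label of $x$ is constant, with $\theta_j$ as the last coordinate.

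Above an open cell of the base, consecutive bands are separated by the graph of a continuous function. They must carry the same label, since otherwise the points of that graph would be $j$-crossings. The graphs, and the parts of $O''$ above the non-open base cells, have measure zero.

The label of $x$ is therefore unchanged, almost everywhere, by averaging over $\theta_j$. Averaging successively over $\theta_{s+1},\dots,\theta_e$ shows that it agrees almost everywhere on $O''$ with a function of $\theta_1,\dots,\theta_s$. □

## References

Amari, S. (1993). A universal theorem on learning curves. *Neural Networks*, 6:161–166.

Antos, A., & Lugosi, G. (1998). Strong minimax lower bounds for learning. *Machine Learning*, 30:31–56.

Aschenbrenner, M., Dolich, A., Haskell, D., Macpherson, D., & Starchenko, S. (2016). Vapnik-Chervonenkis density in some theories without the independence property, I. *Transactions of the American Mathematical Society*, 368:5889–5949.

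Bartlett, P.L., Maiorov, V., & Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10:2159–2173.

Blumer, A., Ehrenfeucht, A., Haussler, D., & Warmuth, M.K. (1989). Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36:929–965.

Bousquet, O., Hanneke, S., Moran, S., van Handel, R., & Yehudayoff, A. (2021). A theory of universal learning. *Proceedings of the 53rd ACM Symposium on Theory of Computing*. arXiv:2011.04483.

Bousquet, O., Hanneke, S., Moran, S., Shafer, J., & Tolstikhin, I. (2023). Fine-grained distribution-dependent learning curves. *Proceedings of the 36th Conference on Learning Theory*. arXiv:2208.14615.

Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS Lecture Notes–Monograph Series, 56.

Cesa-Bianchi, N., Freund, Y., Haussler, D., Helmbold, D.P., Schapire, R.E., & Warmuth, M.K. (1997). How to use expert advice. *Journal of the ACM*, 44:427–485.

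van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.

Guingona, V., & Hill, C.D. (2015). On a common generalization of Shelah's 2-rank, dp-rank, and o-minimal dimension. *Annals of Pure and Applied Logic*, 166:502–525.

Haussler, D., Kearns, M., & Schapire, R.E. (1994). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14:83–113.

Haussler, D., Littlestone, N., & Warmuth, M.K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115:248–292.

Herbster, M., & Warmuth, M.K. (1998). Tracking the best expert. *Machine Learning*, 32:151–178.

Telgarsky, M. (2016). Benefits of depth in neural networks. *Proceedings of the 29th Conference on Learning Theory*.

Wilkie, A.J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9:1051–1094.
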